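\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\fltl}{\textrm{\textit{f}LTL}\xspace}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathrel{\mathsf{U}}}
\newcommand{\fU}[1]{\mathrel{\mathsf{U}^{\ge #1}}}
\newcommand{\X}{\operatorname{\mathsf{X}}}
\newcommand{\G}{\operatorname{\mathsf{G}}}
\newcommand{\F}{\operatorname{\mathsf{F}}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Goal}{\mathit{Goal}}
\newcommand{\Yes}{\mathit{Yes}}
\newcommand{\No}{\mathit{No}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\wt}{\mathit{wt}}
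\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\igoal}{\mathsf{goal}}
\newcommand{\isome}{\mathsf{some}}
\newcommand{\inone}{\mathsf{none}}
\newcommand{\iloop}{\mathsf{loop}}
\newcommand{\tinit}{t_{\mathrm{init}}}
\newcommand{\tfin}{t_{\mathrm{final}}}

\title{Frequency Linear-time Temporal Logic is Decidable with Two\\
Occurrences of Frequency Until and Highly Undecidable with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that satisfiability of frequency linear-time temporal logic is
decidable for formulas with at most two occurrences of an until operator
whose frequency lies strictly between $0$ and $1$, and $\Sigma^1_1$-complete
for formulas with three. More generally, we determine which bounds on the
number and polarity of such subformulas make the problem decidable.
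\end{abstract}

\section{Introduction}

Bollig, Decker, and Leucker \cite{BDL12} proposed \emph{frequency linear-time
temporal logic} (\fltl), in which the left argument of an until need only
hold at a given fraction of the positions. Satisfiability over infinite words
is undecidable. The proof, in its corrected form \cite{BDL20}, expresses
reachability in a Minsky machine by a formula with forty frequency untils.
This leaves open how many of these operators one can afford, and how
undecidable the logic is.

We answer both questions. Counting only untils with a frequency strictly
between $0$ and $1$, satisfiability is decidable with two occurrences and
$\Sigma^1_1$-complete with three. The decision procedure allows arbitrary
nesting and unrestricted use of the classical operators. The lower bound
holds for every fixed rational frequency in $(0,1)$, even if the three untils
have propositional arguments and lie outside the scope of all temporal
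operators.

These results are part of a classification by the number of distinct
frequency subformulas that occur positively, negatively, or in both
polarities. We settle decidability for all the resulting classes
(Theorem~\ref{thm:border}) and find the degree of undecidability for all but
three of the undecidable ones (Theorem~\ref{thm:degree}). In particular, the
positive fragment, to which the formulas of \cite{BDL20} belong, is only
$\Sigma^0_1$-complete.

\paragraph{Related work.}
A decidable fragment of \fltl based on restricted nesting is given in
\cite{BDL12}, and model checking is decidable over flat Kripke structures
\cite{DHLST17}. Undecidability results are known for several neighbouring
logics: LTL with averaging modalities \cite{BMM14}, temporal logics with
assertions on prefix sums \cite{BCHK14}, and, over finite words, the logic of
$\F$ and past majority \cite{BM21}. The last result restricts the kind of
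temporal operators, whereas we bound the number of quantitative ones. Our
decision procedure builds on the analysis of two-counter machines with one
testable counter by Finkel, Leroux, and Sutre \cite{FLS18}.

\paragraph{Outline.}
Section~\ref{sec:logic} defines the logic and states the results.
Section~\ref{sec:automata} translates between formulas and automata.
The reductions for the lower bounds are presented in
Section~\ref{sec:reduction} and proved correct in
Section~\ref{sec:correctness}. Section~\ref{sec:upper} contains the upper
bounds.

\section{Frequency Linear-Time Temporal Logic}
\label{sec:logic}

\paragraph{Preliminaries.}
We write $\N$ for the nonnegative integers. Words are infinite sequences
$w=w_0w_1\ldots$ over a finite alphabet $\Sigma$. As usual, $\Sigma^0_1$ is
the class of recursively enumerable sets and $\Sigma^1_1$ is the first
existential level of the analytical hierarchy. Hardness refers to many-one
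reductions.

\paragraph{The Logic.}
Following \cite{BDL12,BDL20}, formulas are generated by
\[
\phi ::= a \mid \neg\phi \mid \phi\wedge\phi \mid \X\phi \mid \phi\fU{r}\phi
\qquad (a\in\Sigma,\ r\in\mathbb{Q}\cap[0,1]).
\]
We let $w,i\models a$ if $w_i=a$, and $w,i\models\X\phi$ if
$w,i+1\models\phi$. Boolean connectives have their usual meaning, and
$w,i\models\alpha\fU{r}\beta$ if there is $j\ge i$ such that
\[
w,j\models\beta \quad\text{and}\quad
|\{l : i\le l<j \text{ and } w,l\models\alpha\}| \ge r\cdot(j-i).
\]
A formula is satisfiable if it holds at position $0$ of some word. The
connectives $\top$, $\vee$, and $\Rightarrow$ are abbreviations, as are
$\alpha\U\beta=\alpha\fU{1}\beta$, $\F\beta=\top\U\beta$, and
$\G\beta=\neg\F\neg\beta$. A set of letters stands for its disjunction.
Since $\alpha\fU{0}\beta$ is equivalent to $\F\beta$, the frequencies $0$ and
$1$ yield plain LTL.

\paragraph{Profiles.}
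A \emph{frequency subformula} of $\phi$ is a subformula $\alpha\fU{r}\beta$
with $0<r<1$. An occurrence of a subformula is positive if it lies below an
even number of negations, once abbreviations are expanded. Otherwise, it is
negative. A frequency subformula has type \emph{positive} if all its
occurrences are positive, \emph{negative} if all are negative, and
\emph{mixed} otherwise. The \emph{profile} of $\phi$ is the triple giving the
numbers of distinct positive, negative, and mixed frequency subformulas.

For $p,n,m\in\N$, let $\SAT(p,n,m)$ be the satisfiability problem for
formulas whose profile is componentwise at most $(p,n,m)$. The alphabet and
the frequencies are part of the input. The reduction in \cite{BDL20} shows
that $\SAT(40,0,0)$ is undecidable. We prove the following.

\begin{theorem}\label{thm:border}
The problem $\SAT(p,n,m)$ is decidable if and only if $p+n+m\le2$ and
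$m\le1$. In particular, satisfiability is decidable for formulas with at most
two occurrences of frequency subformulas.
\end{theorem}

\begin{theorem}\label{thm:degree}\leavevmode
\begin{itemize}
\item[(a)] Satisfiability of \fltl is $\Sigma^1_1$-complete. It is
$\Sigma^1_1$-hard already for formulas
\[
\chi\wedge\neg(A_1\fU{r}B_1)\wedge\neg(A_2\fU{r}B_2)\wedge\neg(A_3\fU{r}B_3)
\]
where $\chi$ is an LTL formula and the $A_c$ and $B_c$ are sets of letters.
\item[(b)] Satisfiability is $\Sigma^0_1$-complete for formulas all of whose
frequency subformulas are positive. So is $\SAT(p,0,0)$ for every $p\ge3$.
\item[(c)] Every undecidable problem $\SAT(p,n,m)$ with $n+m\ge1$ is
$\Sigma^1_1$-complete, except possibly when $(p,n,m)$ is $(2,1,0)$,
$(1,2,0)$, or $(2,0,1)$.
\end{itemize}
\end{theorem}

All lower bounds hold for every fixed rational $r\in(0,1)$, with frequency
subformulas of the form $A\fU{r}B$ for sets of letters $A$ and $B$. We do not
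determine the degrees of the three exceptions in~(c), nor the complexity of
the decidable cases.

\section{Reductions between \fltl and Balance Automata}
\label{sec:automata}

A frequency constraint can be read as a sign condition on a sum of weights
(cf.\ \cite[Section~3]{DHLST17}). We use this observation to replace formulas
by automata.

A \emph{balance automaton} is a finite directed multigraph $(Q,E)$ with a set
of initial states, a set $\Acc\subseteq Q$, and finitely many
\emph{components} $c\in\{1,\ldots,d\}$. Component $c$ consists of a weight
function $\wt_c:E\to\Z$, sets $\Goal_c,\Yes_c,\No_c\subseteq Q$, and a type.
The type \emph{positive} requires $\No_c=\emptyset$, the type \emph{negative}
requires $\Yes_c=\emptyset$, and the type \emph{mixed} requires nothing. The
profile of the automaton counts the components of each type.

A \emph{run} is an infinite path $q_0e_0q_1e_1\ldots$ from an initial state.
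The \emph{height} of position $i$ in component $c$ is
$h_c(i)=\sum_{l<i}\wt_c(e_l)$. We call $i$ a \emph{goal},
\emph{yes-position}, or \emph{no-position} of $c$ if $q_i$ belongs to
$\Goal_c$, $\Yes_c$, or $\No_c$, respectively. A goal $j$ of $c$
\emph{serves} $i$ if $j\ge i$ and $h_c(j)\ge h_c(i)$. The run
\emph{respects} $c$ if, in this component, every yes-position is served and
every no-position is unserved. It is \emph{accepting} if it respects all
components and visits $\Acc$ infinitely often. The automaton is
\emph{nonempty} if it has an accepting run.

\begin{lemma}\label{lem:translation}\leavevmode
\begin{itemize}
\item[(a)] From a formula, one can compute a balance automaton of the same
profile that is nonempty iff the formula is satisfiable.
\item[(b)] From a balance automaton and a rational $r\in(0,1)$, one can
compute a formula of the same profile that is satisfiable iff the automaton
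is nonempty. Its frequency subformulas have the form $A\fU{r}B$ for sets of
letters $A$ and $B$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\theta_c=\alpha_c\fU{r_c}\beta_c$, for $1\le c\le d$, be the
frequency subformulas of $\phi$. Write $r_c=\kappa_c/\lambda_c$ with positive
integers $\kappa_c,\lambda_c$. Extend the letters by Boolean propositions
$\pi_1,\ldots,\pi_d$. For a subformula $\psi$, let $\psi^\circ$ be the LTL
formula in which every outermost frequency subformula $\theta_c$ is replaced
by $\pi_c$. The tableau construction \cite{VW94} gives a B\"uchi automaton for
$\phi^\circ$ such that, along each of its accepting runs, the current state
determines the current truth values of all $\pi_c$, $\alpha_c^\circ$, and
$\beta_c^\circ$.

We add one component for each $\theta_c$, of the same type. An edge has
weight $\lambda_c-\kappa_c$ if $\alpha_c^\circ$ holds in its source, and
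$-\kappa_c$ otherwise. The set $\Goal_c$ consists of the states where
$\beta_c^\circ$ holds. Thus, a position is served iff it satisfies
$\alpha_c^\circ\fU{r_c}\beta_c^\circ$. The sets $\Yes_c$ and $\No_c$ consist
of the states where $\pi_c$ is true and false, respectively, except that we
leave a set empty if the type requires it.

A model of $\phi$ yields an accepting run when we let $\pi_c$ record the
truth of $\theta_c$. Conversely, consider an extended word read by an
accepting run of the balance automaton. We claim that, at every position,
$\psi^\circ$ implies $\psi$ if $\psi$ has a positive occurrence in $\phi$,
and $\psi$ implies $\psi^\circ$ if it has a negative one. This follows by
structural induction, as all operators except negation are monotone. Only
$\psi=\theta_c$ needs an argument. If $\theta_c$ occurs positively, then so
do $\alpha_c$ and $\beta_c$. A position satisfying $\pi_c$ is a yes-position,
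so it satisfies $\alpha_c^\circ\fU{r_c}\beta_c^\circ$ and hence $\theta_c$.
If $\theta_c$ occurs negatively, a position satisfying $\theta_c$ satisfies
$\alpha_c^\circ\fU{r_c}\beta_c^\circ$. It is therefore not a no-position, and
it satisfies $\pi_c$. The claim for $\psi=\phi$ provides a model.

\smallskip
(b) Write $r=\kappa/\lambda$ with integers $0<\kappa<\lambda$. Let $W\ge1$ be
an integer bounding the absolute values of all weights, and let
$L=\lambda W$. The alphabet consists of the pairs $(e,l)$ with $e\in E$ and
$1\le l\le L$, and of extra letters $\#_1,\ldots,\#_d$. A run is encoded by
replacing each edge $e$ with $(e,1)\ldots(e,L)$. The encodings of runs that
visit $\Acc$ infinitely often are the models of an LTL formula $\chi$, which
constrains the first letter, adjacent letters, and recurring letters.

For $S\subseteq Q$, let $[S]$ be the set of letters $(e,1)$ such that $e$
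starts in $S$. Define
\[
A_c=\{(e,l): l\le\kappa W+\wt_c(e)\},\qquad
B_c=[\Goal_c]\cup\{\#_c\},\qquad
\theta_c=A_c\fU{r}B_c .
\]
The letters $\#_c$ only serve to make the $\theta_c$ distinct. Since
$0\le\kappa W+\wt_c(e)\le L$, the number of letters from $A_c$ at positions
$iL,\ldots,jL-1$ of an encoding is $r(j-i)L+h_c(j)-h_c(i)$. So $\theta_c$
holds at $iL$ iff $i$ is served in component $c$. The required formula is
\[
\chi\ \wedge
\bigwedge_{c\text{ not negative}}\G([\Yes_c]\Rightarrow\theta_c)\ \wedge
\bigwedge_{c\text{ not positive}}\G([\No_c]\Rightarrow\neg\theta_c).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:top}
Suppose there is a single initial state, it has no incoming edge, and it is
the only element of $\No_c$. Then the conjunct
$\G([\No_c]\Rightarrow\neg\theta_c)$ can be replaced by $\neg\theta_c$.
\end{remark}

\section{Reductions from Minsky Machines to \fltl Satisfiability}
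\label{sec:reduction}

\subsection{Minsky Machines}

A \emph{Minsky machine} $\M$ is a finite directed multigraph whose edges,
called transitions, carry operations from
$\{\inc_1,\inc_2,\dec_1,\dec_2,\zero_1,\zero_2\}$. These act on two counters
over $\N$. A decrement blocks on value zero, and a zero test blocks on every
other value. There are two distinguished transitions $\tinit$ and $\tfin$. A
\emph{path} of $\M$ is a finite or infinite sequence $t_0t_1\ldots$ of
consecutive transitions with $t_0=\tinit$. It is a \emph{computation} if it
can be executed from the counter values $(0,0)$. A computation is
\emph{successful} if it is finite and ends with $\tfin$, and \emph{recurrent}
if it contains $\tfin$ infinitely often.

The existence of a successful computation is $\Sigma^0_1$-hard
\cite{Minsky67}, and the existence of a recurrent one is $\Sigma^1_1$-hard
\cite{HPS83,AH94}. We may assume that $\tfin$ is an increment: insert
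$\inc_1$ and $\dec_1$ after the original final transition, and declare this
increment final.

We use Minsky's encoding of counter values $(i,j)$ by $2^i3^j$. The
\emph{factor} of a transition is $2$, $3$, $\frac12$, $\frac13$, $1$, or $1$,
according to the order in which the operations are listed above. Along a
path, $f_k$ denotes the factor of $t_k$. A number $g\in\N$ is
\emph{admissible} for a transition unless the operation is $\zero_1$ and
$2\mid g$, or it is $\zero_2$ and $3\mid g$.

\begin{lemma}\label{lem:code}
A path that is infinite or ends with $\tfin$ is a computation iff one can
assign to each $t_k$ an admissible number $g_k\in\N$ such that
\begin{equation}\label{eq:code}
g_0=1 \qquad\text{and}\qquad g_{k+1}=f_kg_k
\quad\text{whenever $t_{k+1}$ exists.}
\end{equation}
\end{lemma}

\begin{proof}
If $g_k$ encodes the current counter values, then $t_k$ is executable iff
$g_k$ is admissible and $f_kg_k$ is an integer. In that case, $f_kg_k$
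encodes the next values. The lemma follows by induction, since a final
increment is always executable.
\end{proof}

\subsection{From Minsky Machines to Balance Automata}

We construct four automata from $\M$. Each guesses a path and executes one
\emph{round} per transition. Round $k$ contains a loop that is iterated $g_k$
times, and the components have to enforce~\eqref{eq:code}.

\paragraph{Idea of Encoding.}
A negative component can maintain an integer counter and test it for being
nonnegative. As in \cite{BDL20}, two opposite inequalities give an equality,
but simulating two counters in this way takes four components. To manage with
three, we store a number $g$ as $(u,v,z)=(g,-4g,0)$. A loop with effect
$(-1,\,4+f,\,-4f)$, iterated $g$ times, turns this into $(0,fg,-4fg)$. After
a rotation of the counters, this stores $fg$.

The test $u\ge0$ excludes too many iterations, but there is no immediate test
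against too few. Instead, stopping early makes the quantity $16u+4v+z$
negative, and every further round multiplies this deficit by at least $4$.
The stored number grows by a factor of at most $3$, so some later test fails.
Collecting many errors in one linear expression is reminiscent of the
controlling counter of Czerwi\'nski and Orlikowski \cite{CO21}. Here, the
growth of the deficit replaces the final check, which an infinite run cannot
perform.

\paragraph{Instructions.}
Weights will be multiples of $\frac16$ and are multiplied by $6$ in the end.
We assemble the automata from the following pieces, joined by edges of weight
zero.
\begin{itemize}
\item $\igoal_c$ is a state in $\Goal_c$.
\item $\isome_c$ is a state in $\Yes_c$. It demands that some later goal of
$c$ be at least as high as the current position.
\item $\inone_c$ is an edge of $c$-weight $\frac16$, a state in $\No_c$, and
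an edge of $c$-weight $-\frac16$. It demands that no later goal of $c$ be
strictly higher than the position where the piece is entered.
\item $\iloop(\vec s\,)$ is a state with a self-loop of weight vector
$\vec s$.
\item $\iloop_t(\vec s\,)$ adds $\vec s$ any number of times that is
admissible for $t$. It is a cycle of six edges of weight $\vec s$, with exits
at the admissible residues.
\end{itemize}
The finite control stores $t_k$, the residue of $k$ modulo $6$, and whether
$k=0$. In $\A_1$, $\A_2$, and $\A_3$, the set $\Acc$ is visited exactly when
a round with $t_k=\tfin$ is completed. Hence a run visits $\Acc$ infinitely
often iff it completes infinitely many rounds and its path contains $\tfin$
infinitely often.

\paragraph{The Automaton $\A_1$, of Profile $(0,3,0)$.}
We first describe a graph $\Gamma$ whose weights update three counters
$X_1,X_2,X_3$, initially zero, and in which some states are marked with a
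test $X_c\ge0$. Its start state has no incoming edge and is left by an edge
of weight $(1,-4,0)$. In round $k$, write $(u,v,z)$ for
$(X_{k+1},X_{k+2},X_{k+3})$, with indices modulo $3$. In these coordinates,
the round is
\[
\iloop_{t_k}(-1,\ 4+f_k,\ -4f_k);\quad \text{test } u\ge0 .
\]
If the loop adds its vector $g_k$ times, the values at the beginning of the
rounds satisfy $(u_0,v_0,z_0)=(1,-4,0)$ and
\begin{equation}\label{eq:rec}
u_{k+1}=v_k+(4+f_k)g_k,\qquad
v_{k+1}=z_k-4f_kg_k,\qquad
z_{k+1}=u_k-g_k .
\end{equation}
The test of round $k$ says $z_{k+1}\ge0$.

To obtain $\A_1$, negate all weights and replace each test of $X_c$ by
$\igoal_c$. Add a new initial state, make it the only element of each
$\No_c$, and connect it to the start state by an edge of weight
$(-\frac16,-\frac16,-\frac16)$. From then on, $h_c=-\frac16-X_c$. So a run
respects all three components iff all tests succeed.

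\paragraph{The Automaton $\A_2$, of Profile $(0,0,2)$.}
For even and odd $k$, respectively, round $k$ is
\[
\igoal_1;\ \isome_1;\ \inone_1;\ \iloop_{t_k}(f_k,-1)
\qquad\text{and}\qquad
\igoal_2;\ \isome_2;\ \inone_2;\ \iloop_{t_k}(-1,f_k).
\]
Again, $g_k$ is the number of iterations. The finite control enforces
$g_0=1$. In the component to which they belong, the goals of rounds $k$ and
$k+2$ differ in height by
\begin{equation}\label{eq:two}
f_kg_k-g_{k+1}.
\end{equation}

\paragraph{The Automaton $\A_3$, of Profile $(3,1,0)$.}
Component $1$ is negative and components $2,3,4$ are positive. Round $k$ is
the following sequence, read row by row:
\[
\begin{array}{lll}
\isome_3;\ \isome_4; & \iloop(-1,\,-1,\,1,\,-1); & \igoal_1;\ \igoal_2;\\[0.5ex]
\inone_1; & \iloop(-1,\,-1,\,-1,\,0); & \igoal_3;\\[0.5ex]
\isome_2; & \iloop_{t_k}(1+f_k,\,f_k,\,-f_k,\,1); & \igoal_4 .
\end{array}
\]
Let $a_k,b_k,g_k$ be the numbers of iterations of the three loops. The finite
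control enforces $a_0=1$. Write $H_c(k)$ and $S_c(k)$ for the $c$-heights at
$\igoal_c$ and $\isome_c$ in round $k$. Summing up weights gives
\begin{equation}\label{eq:four}
\begin{aligned}
H_1(k+1)-H_1(k)&=-b_k+(1+f_k)g_k-a_{k+1},\\
H_2(k+1)-H_2(k)&=-b_k+f_kg_k-a_{k+1},
 & H_2(k+1)-S_2(k)&=f_kg_k-a_{k+1},\\
H_3(k+1)-H_3(k)&=-f_kg_k+a_{k+1}-b_{k+1},
 & H_3(k)-S_3(k)&=a_k-b_k,\\
H_4(k+1)-H_4(k)&=g_{k+1}-a_{k+1},
 & H_4(k)-S_4(k)&=g_k-a_k.
\end{aligned}
\end{equation}

\paragraph{The Automaton $\A_4$, with Three Components of Any Given Types.}
Let $\Gamma'$ extend $\Gamma$ by the option of declaring a round with
$t_k=\tfin$ to be the last one. This round uses $0$ in place of $f_k$, tests
all three counters for being nonnegative, and leads to an end state.

Reverse all edges of $\Gamma'$, keeping their weights, and make the end state
initial. After the former start state, append $\igoal_1;\igoal_2;\igoal_3$
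and a state with a self-loop of weight zero, which is the only state in
$\Acc$. If component $c$ is to be positive or mixed, replace each test of
$X_c$ by $\isome_c$. If it is to be negative, negate the $c$-weights and
replace each test of $X_c$ by $\inone_c$.

A run that reaches $\Acc$ traverses a start-to-end path of $\Gamma'$
backwards and has one goal in each component. From a test of $X_c$ to that
goal, the height changes by the tested value of $X_c$, or by its negation if
$c$ is negative. Hence $\A_4$ is nonempty iff $\Gamma'$ has a start-to-end
path on which all tests succeed.

\begin{lemma}\label{lem:correct}
Each of $\A_1$, $\A_2$, and $\A_3$ is nonempty iff $\M$ has a recurrent
computation. The automaton $\A_4$ is nonempty iff $\M$ has a successful
computation.
\end{lemma}

Together with Lemma~\ref{lem:translation}(b), this yields all our lower
bounds. By $\A_4$, the problem $\SAT(p,n,m)$ is $\Sigma^0_1$-hard if
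$p+n+m\ge3$. By $\A_2$, it is $\Sigma^1_1$-hard if $m\ge2$. This covers
Theorems~\ref{thm:border} and~\ref{thm:degree}(b). Hardness in
Theorem~\ref{thm:degree}(a) follows from $\A_1$ and Remark~\ref{rem:top}.

For Theorem~\ref{thm:degree}(c), note that any component can be declared
mixed. Moreover, a mixed component can be split into a positive and a
negative one with the same weights and goals. Thus, $\A_1$ covers all cases
with $n+m\ge3$. For $n+m=2$, the automaton $\A_2$ covers $(0,0,2)$,
$(1,1,1)$, and $(2,2,0)$. For $n+m=1$, the automaton $\A_3$ covers $(3,1,0)$
and $(3,0,1)$. Hardness persists when $p$ grows. The remaining triples with
$n+m\ge1$ are the three listed exceptions and those satisfying the
decidability condition of Theorem~\ref{thm:border}.

\section{Correctness of the Reductions (Proof of Lemma~\ref{lem:correct})}
\label{sec:correctness}

\subsection{Every Computation Yields an Accepting Run}

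Take a recurrent or successful computation, as appropriate, and iterate the
loops according to the numbers $g_k$ from Lemma~\ref{lem:code}.

In $\Gamma$ and $\Gamma'$, induction on \eqref{eq:rec} shows that round $k$
begins with $(u_k,v_k,z_k)=(g_k,-4g_k,0)$. A last round in $\Gamma'$ ends
with $(0,0,0)$. So all tests succeed, which settles $\A_1$ and $\A_4$.

In $\A_2$, the differences \eqref{eq:two} vanish. All goals of a component
thus have the same height, and all demands are met.

In $\A_3$, choose $a_k=b_k=g_k$. By \eqref{eq:four}, all goals of
component~$1$ have the same height, and every yes-position is served by the
next goal of its component.

\subsection{Every Accepting Run Yields a Computation}

Consider an accepting run. The numbers $g_k$ are admissible by construction.
By Lemma~\ref{lem:code}, it is enough to establish \eqref{eq:code}.

\begin{claim}
Every accepting run of $\A_1$ or $\A_4$ satisfies \eqref{eq:code}.
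\end{claim}

\begin{proof}
Consider the corresponding path in $\Gamma$ or $\Gamma'$, on which all tests
succeed. Thus, $z_k\ge0$ for all $k$. Let $J_k=16u_k+4v_k+z_k$. From
\eqref{eq:rec}, we obtain
\begin{equation}\label{eq:deficit}
J_0=0\qquad\text{and}\qquad J_{k+1}=4J_k-63z_{k+1}\le4J_k ,
\end{equation}
whatever the factor used in round $k$. So $J_k\le0$ throughout, and once
$J_k$ is negative it remains so. We show that it never is.

In $\Gamma'$, the last round tests all three counters. The final value of $J$
is therefore nonnegative, and we are done.

In $\Gamma$, there are infinitely many rounds. From $z_{k+1}\ge0$, we get
$0\le g_k\le u_k$. From $J_k\le0$ and $z_k\ge0$, we get $v_k\le-4u_k$. Hence
\[
u_{k+1}\le-4u_k+(4+f_k)u_k\le3u_k ,
\]
and so $0\le g_k\le u_k\le3^k$ for all $k$. It follows that
\[
J_{k+1}\ge4v_{k+1}\ge-16f_kg_k\ge-48\cdot3^k .
\]
If $J_l<0$ for some $l$, then \eqref{eq:deficit} gives
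$J_{k+1}\le4^{k+1-l}J_l$ for all $k\ge l$. For large $k$, the two bounds
contradict each other.

In both cases, all $J_k$ are zero. By \eqref{eq:deficit}, so are all $z_k$.
Consequently, $g_k=u_k$ and $v_k=-4u_k$ in every round. Now $u_0=1$ and
\eqref{eq:rec} yield \eqref{eq:code}.
\end{proof}

For the other two automata, we must deal with the fact that a position may be
served by a distant goal. We use the following observation: if the goal
heights of a component are nonincreasing, then every served position is
served by the next goal.

\begin{claim}
Every accepting run of $\A_2$ or $\A_3$ satisfies \eqref{eq:code}.
\end{claim}

\begin{proof}
In $\A_2$, the instructions $\inone_c$ make the goal heights of $c$
nonincreasing. By the observation, the instructions $\isome_c$ then make them
nondecreasing. So the differences \eqref{eq:two} vanish.

In $\A_3$, we go through the rows of \eqref{eq:four}, obtaining each
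inequality for all $k$ before we move on. The instructions $\inone_1$ give
\begin{equation}\label{eq:first}
f_kg_k-a_{k+1}\le b_k-g_k .
\end{equation}
Thus, $H_2(k+1)-H_2(k)\le-g_k\le0$. The observation applies to component~$2$
and yields $a_{k+1}\le f_kg_k$. With \eqref{eq:first}, this implies
$g_k\le b_k$. It also implies $H_3(k+1)-H_3(k)\le0$, so the observation
applies to component~$3$ and yields $b_k\le a_k$. Now $g_k\le a_k$ for all
$k$, so the observation applies to component~$4$ and yields $a_k\le g_k$.

Altogether, $a_k=b_k=g_k$. Then \eqref{eq:first} and $a_{k+1}\le f_kg_k$ give
$g_{k+1}=f_kg_k$. Finally, $g_0=a_0=1$.
\end{proof}

This completes the proof of Lemma~\ref{lem:correct}.

\section{Upper Bounds}
\label{sec:upper}

Acceptance is an arithmetical property of a run and an automaton. By
Lemma~\ref{lem:translation}(a), satisfiability is therefore in $\Sigma^1_1$.
What remains of Theorems~\ref{thm:border} and~\ref{thm:degree} follows from
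Lemma~\ref{lem:translation}(a) and the next two lemmas.

\begin{lemma}\label{lem:decidable}
Nonemptiness is decidable for balance automata with at most two components,
at most one of which is mixed.
\end{lemma}

\begin{lemma}\label{lem:positive}
Nonemptiness is recursively enumerable for balance automata whose components
are all positive.
\end{lemma}

\subsection{Semi-Monotone Machines}

A \emph{semi-monotone machine} has a finite control with an initial state,
and two counters $x\in\N$ and $y\in\Z$, both initially zero. A transition
increments $x$, decrements it, tests it for zero, or performs one of
\[
y:=y+k,\qquad y:=0,\qquad y:=\min(y,0),\qquad \text{test } y\ge k
\qquad(k\in\Z).
\]
Some zero tests of $x$ are declared accepting. A computation is accepting if
it takes accepting transitions infinitely often. The operations on $y$ are
monotone: a sequence of transitions remains executable when the starting
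value of $y$ is increased, and the resulting value does not decrease.

\begin{fact}[\cite{FLS18}, see also \cite{LS20}]\label{fact:fls}
Consider a machine with two counters over $\N$ that can both be incremented
and decremented, and only one of which can be tested for zero. For all states
$s,s'$, one can compute a Presburger formula defining
$\{(i,j,i',j') : (s,i,j)\to^*(s',i',j')\}$.
\end{fact}

The next proof also borrows a method from \cite{FLS18}, namely to look for a
class of Presburger relations that is effectively closed under iteration.

\begin{lemma}\label{lem:machine}
It is decidable whether a semi-monotone machine has an accepting computation.
\end{lemma}

\begin{proof}
Call $R\subseteq\Z^2$ \emph{monotone} if $(y,z)\in R$, $y'\ge y$, and
$z'\le z$ imply $(y',z')\in R$. Monotone relations are closed under union and
composition, and $\ge$ is a unit for their composition. Let $R^\circledast$
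be the union of $\ge$ and the transitive closure of $R$. For monotone $R$,
\begin{equation}\label{eq:star}
(y,z)\in R^\circledast\quad\text{iff}\quad
(k,k+1)\in R\text{ for all $k$ with }y\le k<z .
\end{equation}
Indeed, both sides hold if $z\le y$. Let $y<z$. The right-hand side provides
an $R$-chain from $y$ to $z$. Conversely, for $y\le k<z$, any such chain has
a step from a value at most $k$ to a value at least $k+1$. Monotonicity then
gives $(k,k+1)\in R$. By \eqref{eq:star}, Presburger-definable monotone
relations are effectively closed under $\circledast$.

For a state $s$ and a zero test $t$ of $x$, let $R_{s,t}$ consist of the
pairs $(y,z)$ with the following property: from state $s$ with counter values
$(0,y)$, the machine can reach the source of $t$ with values $(0,y')$ for some
$y'\ge z$, without testing $x$ on the way. This relation is monotone. It is
also effectively Presburger-definable. To see this, delete the zero tests of
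$x$, store the sign of $y$ in the control, and store $|y|$ in a counter with
zero tests. All operations on $y$ can then be implemented, and
Fact~\ref{fact:fls} applies.

Form a finite graph on the control states that has, for each pair $(s,t)$, an
edge from $s$ to the target of $t$ labelled $R_{s,t}$. A path in this graph
denotes the composition of its labels, with $\ge$ for the empty path. A set
of paths denotes the union of these relations. By induction on regular
expressions, every regular set of paths denotes an effectively
Presburger-definable monotone relation.

Fix an accepting transition $t$, and consider the nonempty paths whose last
edge belongs to $t$. Let $I$ be the relation denoted by those starting in the
initial state, and $S$ the relation denoted by those starting in the target
of $t$. The machine can take $t$ infinitely often iff there are integers
$y_0,y_1,\ldots$ with
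\begin{equation}\label{eq:chain}
(0,y_0)\in I\qquad\text{and}\qquad(y_k,y_{k+1})\in S\text{ for all }k .
\end{equation}
For the direction from right to left, monotonicity allows us to concatenate
the witnessing computations, keeping the actual value of $y$ at or above the
prescribed one. We claim that such a sequence exists iff
\[
\exists y\,\Bigl[(0,y)\in I\ \wedge\
\bigl((y,y)\in S\ \vee\ \forall y'\,\exists z\ (y',z)\in S\bigr)\Bigr].
\]
This condition is clearly sufficient. Conversely, assume \eqref{eq:chain}.
Then $(0,y_k)\in I$ for all $k$. If $y_k\le y_{k+1}$ for some $k$, then
$(y_k,y_k)\in S$. Otherwise, $y_k$ tends to $-\infty$, and the domain of $S$,
being upward closed, is all of $\Z$. The condition is a Presburger sentence,
so we can decide it for each accepting $t$.
\end{proof}

\subsection{Two Components (Proof of Lemma~\ref{lem:decidable})}

We check each component by a \emph{monitor} with one integer counter. A
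monitor reads a run $q_0e_0q_1e_1\ldots$, may block, and may emit signals. It
\emph{accepts} if it has an execution that reads the whole run and signals
infinitely often. We fix a component and omit its index.

Call a run \emph{bounded} if the heights of its goals are bounded from above.
A \emph{peak} is a goal that is at least as high as all later goals. In a
bounded run, if there is a goal $j\ge i$, then there is a peak $j\ge i$, and
the first such peak has maximal height among the goals from $i$ on.

\paragraph{The Monitor for Unbounded Runs.}
This monitor blocks at no-positions and adds the weight of each edge to its
counter. At a goal, it may test that the counter is at least $1$, reset it to
$0$, and signal. It accepts exactly the unbounded runs without no-positions.
As every position of an unbounded run is served, these are the unbounded runs
that respect the component.

\paragraph{The Negative Monitor.}
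At the first no-position, this monitor executes $y:=0$, and at all later ones
$y:=\min(y,0)$. Next, if the current position is a goal and a no-position has
been seen, it tests $y\ge1$. It then signals and executes $y:=y-\wt(e_i)$. At
a test in position $i$, the value of $y$ is the minimum of $h(l)-h(i)$ over
the no-positions $l\le i$. So, for a negative component, the monitor accepts
exactly the runs that respect it.

\paragraph{The Positive Monitor.}
This monitor is \emph{idle} or \emph{waiting}, and initially idle. At a
yes-position, it executes $y:=0$ if idle and $y:=\min(y,0)$ otherwise, and it
becomes waiting. Next, if it is waiting at a goal, it may test $y\ge0$ and
become idle. It then signals if it is idle, and executes $y:=y+\wt(e_i)$.

While the monitor waits, $y$ is the minimum of $h(i)-h(l)$ over the
yes-positions $l$ of the current waiting period. A successful test thus shows
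that all of them are served. Hence an accepted run respects a positive
component. Conversely, a bounded run that respects the component is accepted
by testing at every peak reached while waiting, because each yes-position is
served by the first peak from there on.

\paragraph{The Exact Monitor.}
This monitor works for components of any type. It starts either
\emph{stopped} with $x=0$, or \emph{active} with a guessed value $x\in\Z$.
When active at position $i$, it proceeds as follows.
\begin{enumerate}
\item It tests $x\ge0$ if $i$ is a goal or a yes-position, and it tests $x<0$
if $i$ is a no-position.
\item If $i$ is a goal and $x=0$, it signals. In this case, it then either
stops or replaces $x$ by a guessed value that is at most $0$.
\item If still active, it executes $x:=x-\wt(e_i)$.
\end{enumerate}
When it reaches a position in stopped mode, it blocks if this is a goal or a
yes-position, and signals otherwise. Its counter stays at $0$.

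Suppose the monitor accepts. For a position $i$ reached in active mode, let
$x_i$ be the value in step~1 and let $K_i=x_i+h(i)$. The sequence of the
$K_i$ is nonincreasing and changes only after a signal. Every goal $j\ge i$
is reached in active mode and satisfies $h(j)\le K_j\le K_i$. The first
signal from $i$ on occurs at a goal $j$ with $h(j)=K_j=K_i$. Thus, $K_i$ is
the maximal height of a goal from $i$ on, and $i$ is served iff $x_i\ge0$.
Positions reached in stopped mode are unserved and are not yes-positions. So
the run respects the component.

Conversely, take a bounded run that respects the component. We keep the
monitor active up to the last goal, or forever if there are infinitely many,
and we start it stopped if there is none. We choose its guesses so that $K_i$
is the maximal height of a goal from $i$ on. This is possible because that
maximum never increases, and drops only after a goal attaining it. All tests
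succeed. The monitor signals at every peak and at every position reached in
stopped mode, hence infinitely often.

\paragraph{Combining the Monitors.}
By adding trivial components and renumbering, we may assume that there are
exactly two components and that the second is not mixed. We build a
semi-monotone machine that guesses a run and executes one monitor per
component.

For the first component, it chooses the exact monitor or the monitor for
unbounded runs. It keeps the absolute value of this monitor's counter in $x$
and the sign in the control, and it implements guesses and resets by loops.
Both monitors signal only when their counter is zero. For the second
component, it uses the negative monitor if the type is negative. Otherwise,
it chooses the positive monitor or the monitor for unbounded runs. These
three need only the operations available for $y$.

Two flags record a visit to $\Acc$ and a signal of the second monitor. When
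the first monitor signals and both flags are set, the machine takes an
accepting zero test and clears the flags. It has an accepting computation iff
the balance automaton is nonempty. Lemma~\ref{lem:machine} now proves
Lemma~\ref{lem:decidable}.

\subsection{Positive Components (Proof of Lemma~\ref{lem:positive})}

For each component, we run the positive monitor greedily: it becomes idle
whenever its test can succeed. Its \emph{status} at position $i$, taken just
before the edge $e_i$ is processed, is either ``idle'' or the value of $y$.
The status at $i+1$ is determined by the status at $i$ and by $e_i$. We use
two properties.
\begin{itemize}
\item[(S1)] If the status at $i$ is idle, all yes-positions up to $i$ are
served.
\item[(S2)] Otherwise, the status is $h(i)-h(l)$ for a yes-position $l\le i$
that is not served by any goal up to $i$.
\end{itemize}
For (S2), take a highest yes-position $l$ of the current waiting period. A
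goal serving $l$ would have ended this period.

For a set $C$ of components, a \emph{$C$-configuration} is a state together
with a status for each $c\in C$. A \emph{certificate} consists of a set $C$,
a finite initial path $\rho$ that ends in some $C$-configuration $\gamma$, and
nonempty paths $\sigma_0$ and $\sigma_c$, for $c\notin C$, that each lead
from $\gamma$ to $\gamma$. We require that
\begin{itemize}
\item $\sigma_0$ visits $\Acc$, an idle status of each $c\in C$, and a goal
of each $c\notin C$, and
\item $\sigma_c$ has positive $c$-weight for each $c\notin C$.
\end{itemize}
Certificates are finite and can be checked effectively. So the following
claim proves the lemma.

\begin{claim}
The automaton is nonempty iff it has a certificate.
\end{claim}

\begin{proof}
Given a certificate, we extend $\rho$ in stages $k=1,2,\ldots$\,. Stage $k$
first appends $\sigma_0$. Then, for each $c\notin C$ in turn, it appends
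$\sigma_c^N\sigma_0$, with $N$ so large that a goal of $c$ has height at
least $k$. The resulting run visits $\Acc$ infinitely often. It respects the
components in $C$ by (S1), and the others because their goal heights are
unbounded.

Conversely, fix an accepting run. Let $C'$ be the set of components whose
status takes only finitely many values. The steps between
$C'$-configurations that occur infinitely often form a finite, strongly
connected graph $\Delta$. From some position $i_0$ on, the run uses only
steps of $\Delta$. Let $C$ consist of the components $c$ such that $\Delta$
has no goal of $c$ or no cycle of positive $c$-weight. We show that each
$c\in C$ belongs to $C'$ and is idle infinitely often.

If $\Delta$ has no goal of $c$, the run has finitely many such goals. As all
yes-positions are served, (S2) implies that $c$ is eventually always idle.

Otherwise, there is $B\ge0$ such that all paths in $\Delta$ have $c$-weight
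at most $B$. Let $i\ge i_0$ be so large that all yes-positions before $i_0$
are served by goals up to $i$. If $c$ is waiting at $i$, the position $l$
from (S2) satisfies $l\ge i_0$ and is served by a goal $j>i$. Hence
\[
-B\le h_c(i)-h_c(j)\le h_c(i)-h_c(l)\le B ,
\]
which shows $c\in C'$. Moreover, the run has infinitely many goals of $c$,
with heights bounded from above, and so infinitely many peaks. At a peak, the
status is idle by (S2): a position up to the peak that is served by a later
goal is also served by the peak.

Let $\rho$ be the prefix of the run up to $i_0$. Starting from the vertex of
$\Delta$ reached there, choose a nonempty closed walk $\sigma_0$ through all
vertices of $\Delta$. For $c\notin C$, choose a closed walk $\sigma_c$ from
the same vertex that repeats a cycle of positive $c$-weight often enough to
have positive $c$-weight itself. Since $C\subseteq C'$, forgetting the
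statuses outside $C$ gives a certificate.
\end{proof}

\end{document}
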